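# Nearly Tight Bounds on the Size of Dimensionally Consistent Quantifier-Free Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Kinoshita and Suenaga showed that an algebraic invariant of a dimensionally consistent program splits into *generalized homogeneous* invariants, which often fit smaller templates. We ask how large the invariant as a whole becomes when it must be written in a dimensionally consistent way.

We answer this for quantifier-free assertions over the reals, given as circuits in which every node has a fixed dimension. With $n$ dimensioned variables and $r$ base dimensions, a scale-invariant assertion can be made consistent by adding $O(r^2\sum_{k\le r}\binom nk)$ gates. Conversely, for $n>r\ge2$, some consistent program has an algebraic postcondition of circuit size $O(nr^3\log n)$ such that every consistent postcondition implying it has at least $\binom nr/r^3$ gates. This lower bound allows every binary operation that respects dimensions, including division, roots and comparison. The worst-case overhead is therefore $\Theta(n^r)$ for fixed $r\ge2$, and $2^n$ up to polynomial factors for unrestricted $r$. The proof reads a dimension as a syndrome of a list-decodable code.

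We also bound, from above and below, the number of generalized homogeneous equations that a program needs. Finally, we show that the homogeneous template algorithm, as originally specified, is incomplete with respect to the unrestricted one.

## 1 Introduction

This paper concerns the size of solutions to the *postcondition problem*, which asks for facts that are true whenever a given program terminates. An *algebraic* postcondition has the form $g=0$ for a polynomial $g$ in the program variables.

Kojima, Kinoshita and Suenaga [1] brought dimensional analysis to this problem. They give each variable a *generalized degree* (g-degree), such as length or velocity, using Kennedy's dimension types [3]. A polynomial is *generalized homogeneous* (GH) if all its monomials have the same g-degree. For a well-typed program, the GH components of an algebraic postcondition are again postconditions. A synthesis algorithm can therefore search one g-degree at a time, with a smaller template.

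So no information is lost by respecting dimensions. We ask whether succinctness is lost. *If a well-typed program has a short postcondition that ignores dimensions, does it have a short one, at least as strong, that respects them?*

```
cnt := 0;
for i = 1, ..., n (unrolled):
    if x_i = 0 then skip
    else if cnt - (k-1) = 0 then x_i := 0 else cnt := cnt + 1;
cnt := 0
```

**Fig. 1.** Program $c_k$, which keeps the first $k-1$ nonzero inputs and clears the others.

**Example 1.** Give $x_1,\dots,x_n$ in Figure 1 independent dimensions. Let $E_k$ be the $k$-th elementary symmetric polynomial in these variables. Then $E_k=0$ is a postcondition of $c_k$, and it can be evaluated with $O(nk)$ operations. It adds quantities of different dimensions, and it has $\binom nk$ GH components.

This example does not settle the question. A zero test turns any quantity into a dimensionless bit, so "fewer than $k$ of the $x_i$ are nonzero" can be stated consistently with $O(n)$ operations. Division and roots help further. As in Buckingham's theorem [5], one can take some variables as units, make the others dimensionless, and then compute freely. A convincing lower bound must allow all these devices.

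We therefore let an assertion be a circuit whose gates are *arbitrary* binary real functions. We call it *typed* if every node has a fixed g-degree and every gate commutes with changes of units. Let $n$ be the number of variables of nontrivial g-degree and $r$ the number of base degrees. Write $\binom n{\le r}=\sum_{k\le r}\binom nk$. Our main result has two halves.

- Every scale-invariant assertion can be typed by adding $O(r^2\binom n{\le r})$ gates (Theorem 1).
- For $n>r\ge2$, some well-typed program of polynomial length has an algebraic postcondition of circuit size $O(nr^3\log n)$ that is implied by no typed postcondition with fewer than $\binom nr/r^3$ gates (Theorem 2).

For $r\le n/2$ the two bounds differ by a factor $O(r^6)$. The second uses g-degrees with large exponents, written in binary. When $r$ grows with $n$, an exponential gap already occurs with exponents $0$ and $1$.

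The cost arises because a variable can serve as a unit only when it is nonzero. A typed assertion must provide intermediate quantities of suitable g-degrees for the many possible sets of nonzero variables. We show that if the g-degrees of the variables form the parity-check matrix of a good code, then few of these quantities can be shared.

We also address two matters left open in [1]. The first is the choice of g-degrees for templates. Over the reals, multiples of $3\binom n{\le r-1}$ g-degrees, chosen from the types alone, suffice to express all algebraic postconditions. This number is nearly optimal for $r\le n/2$ (Theorem 3). The second is whether the GH template algorithm is complete with respect to that of Cachera et al. [2]. With the constraints specified in [1], it is not (Theorem 4).

Sections 2 and 3 give the definitions. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats templates. Section 7 discusses related work and Section 8 concludes. One proof is deferred to the appendix.

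## 2 Preliminaries

Variables take real values. There are $N$ variables, so a *state* $\sigma$ is a point of $\mathbb R^N$. The *support* $\operatorname{supp}m$ of a vector $m$ is the set of positions of its nonzero entries. We write $x^m$ for $\prod_i x_i^{m_i}$.

We write g-degrees additively. With $r$ base degrees, a *g-degree assignment* $\Gamma$ maps variables to $\mathbb Z^r$. For example, the velocity $LT^{-1}$ is $(1,-1)$. A variable of g-degree $0$ is *dimensionless*. The other variables are *dimensioned*, and we call them $x_1,\dots,x_n$, with $n\ge1$. Put $v_i=\Gamma(x_i)$, and let $V$ be the $r\times n$ matrix with columns $v_i$. A set $B\subseteq\{1,\dots,n\}$ is *independent* if the columns $v_i$, $i\in B$, are linearly independent. We write $\operatorname{span}B$ for their span.

The g-degree of a monomial is the sum of the g-degrees of its variables, counted with multiplicity. A polynomial is *GH of g-degree* $\tau$ if all its monomials have g-degree $\tau$. In particular, $0$ is GH of every g-degree. Each polynomial is uniquely a sum $g=\sum_\tau g_\tau$ of GH components.

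A *scaling* is a vector $\lambda\in\mathbb R_{>0}^r$. It acts on states by multiplying each variable $y$ by $\lambda^{\Gamma(y)}$. A set of states is *scale-invariant* if every scaling preserves it. We define

$$\operatorname{core}(g)=\{\sigma\mid g(\lambda\sigma)=0\text{ for every scaling }\lambda\}.$$

We have $g(\lambda\sigma)=\sum_\tau\lambda^\tau g_\tau(\sigma)$, and the functions $\lambda\mapsto\lambda^\tau$ are linearly independent. Hence $\operatorname{core}(g)$ is the common zero set of the GH components of $g$.

## 3 Language

### 3.1 Programs

We use the language of [1], in which $p$ ranges over polynomials:

$$c::=\mathbf{skip}\mid y:=p\mid c;c\mid\mathbf{if}\ p=0\ \mathbf{then}\ c\ \mathbf{else}\ c\mid\mathbf{while}\ p=0\ \mathbf{do}\ c\mid\mathbf{while}\ p\ne0\ \mathbf{do}\ c.$$

We abbreviate $\mathbf{while}\ p\neq0\ \mathbf{do}\ \mathbf{skip}$ to $\mathbf{assume}\ p=0$. Integers in programs, including exponents, are written in binary.

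The judgment $\Gamma\vdash c$ means that every guard in $c$ is GH and that, in every assignment $y:=p$, the polynomial $p$ is GH of g-degree $\Gamma(y)$. Let $\operatorname{Post}(c)$ be the set of final states of the terminating runs of $c$, from arbitrary initial states. A *postcondition* is a condition that holds on $\operatorname{Post}(c)$.

The next lemma is an instance of Kennedy's dimensional invariance [4]. It is the semantic form of the main finding of [1].

**Lemma 1.** *If $\Gamma\vdash c$, then $\operatorname{Post}(c)$ is scale-invariant. Hence, if $g=0$ is a postcondition of $c$, then $\operatorname{Post}(c)\subseteq\operatorname{core}(g)$.*

*Proof.* A GH polynomial $p$ of g-degree $\tau$ satisfies $p(\lambda\sigma)=\lambda^\tau p(\sigma)$. So scalings preserve the guards of $c$ and commute with its assignments. They therefore map runs to runs. ∎

### 3.2 Assertions

**Definition 1.** An *assertion* is a finite sequence of *nodes*. Each node is a variable or a *gate* $f(y',y'')$, where $y',y''$ are earlier nodes and $f:\mathbb R^2\to\mathbb R$ is any function. The assertion *holds* in a state if its last node evaluates to $0$. Its *size* is its number of gates.

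Constants and unary functions are gates that ignore operands. An *arithmetic circuit* uses only constants, $+$, $-$ and $\times$. The *elementary* gates are these together with division, the zero test $[y=0]\in\{0,1\}$, and the powers $|y|^q$ for rational $q$. In these gates we set $y/0=0$ and $|0|^q=0$.

**Definition 2.** An assertion is *typed* under $\Gamma$ if its nodes are labelled with g-degrees in $\mathbb R^r$ as follows. Each variable $y$ has label $\Gamma(y)$. Each gate $f$ with operand labels $\alpha,\beta$ and label $\gamma$ satisfies

$$f(\lambda^\alpha y',\lambda^\beta y'')=\lambda^\gamma f(y',y'')\qquad\text{for all scalings }\lambda\text{ and all }y',y''\in\mathbb R.\tag{1}$$

We call $(\alpha,\beta)$ the *signature* of the gate.

Condition (1) admits sums and comparisons of quantities of equal g-degree. It admits all products, quotients, powers $|y|^q$ and sign tests. It also admits every function of dimensionless operands, computable or not. In particular, every Boolean combination of GH equations and inequalities can be written as a typed assertion.

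## 4 Making an assertion dimensionally consistent

The upper bound comes from choosing units among the nonzero variables.

**Lemma 2.** *With $O(r^2\binom n{\le r})$ typed elementary gates, one can compute dimensionless nodes $y_1,\dots,y_n$ with the following property. In every state there is a scaling $\lambda$ such that $y_j=\lambda^{-v_j}x_j$ for all $j$.*

*Proof.* Given a state $\sigma$, scan $i=1,\dots,n$. Select $i$ if $x_i\ne0$ and $v_i$ is outside the span of the columns already selected. The selected set $B(\sigma)$ is independent, and its span contains $v_j$ whenever $x_j\ne0$. Below, $B$ ranges over independent sets. We call $B$ *maximal* if $|B|=\operatorname{rank}V$.

We first compute the indicator $\chi_B$ of the condition $B=B(\sigma)$. Let $\pi_B$ indicate that $B$ is an initial segment of $B(\sigma)$, so that $\pi_\emptyset=1$. Let $J_B$ be the set of $j$ that exceed all elements of $B$ and satisfy $v_j\notin\operatorname{span}B$. For $j\in J_B$ we have

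$$\pi_{B\cup\{j\}}=\pi_B\,(1-[x_j=0])\prod_{i\in J_B,\ i<j}[x_i=0].$$

Moreover $\chi_B=\pi_B-\sum_{j\in J_B}\pi_{B\cup\{j\}}$. With shared partial products, this takes $O(n)$ gates for each non-maximal $B$. For maximal $B$, the set $J_B$ is empty.

If $v_j=\sum_{i\in B}q_iv_i$, put $u_{B,j}=\prod_{i\in B}|x_i|^{q_i}$. This node has g-degree $v_j$ and costs $O(r)$ gates. Define

$$u_j=\sum_{B:\ v_j\in\operatorname{span}B}\chi_B\,u_{B,j},\qquad y_j=x_j/u_j.$$

By independence, some scaling $\lambda$ satisfies $\lambda^{v_i}=|x_i|$ for all $i\in B(\sigma)$. If $x_j\ne0$, then $u_j=\lambda^{v_j}$. If $x_j=0$, then $y_j=0$. So the $y_j$ have the required values.

It remains to compute the $u_j$ within the stated bound. The non-maximal sets cost $O(nr\binom n{\le r-1})$ gates in total. For the maximal sets, fix one of them, $B_0$, and compute

$$U_h=\sum_{B\text{ maximal}}\chi_B\,u_{B,h}\qquad(h\in B_0).$$

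This costs $O(r^2\binom n{\le r})$ gates. If $v_j=\sum_{h\in B_0}q_hv_h$, then the maximal sets contribute $\prod_{h\in B_0}|U_h|^{q_h}$ to $u_j$. Indeed, this product is $\lambda^{v_j}$ when $B(\sigma)$ is maximal, and it is $0$ otherwise. These products cost $O(nr)$ gates.

Finally, $n\binom nk=(k+1)\binom n{k+1}+k\binom nk$ gives $n\binom n{\le r-1}\le2r\binom n{\le r}$. ∎

In this count, $r$ may be replaced by the rank of $V$. The cost is therefore $O(n^22^n)$ for every $r$.

**Theorem 1 (Upper bound).**

1. *If an assertion of size $s$ defines a scale-invariant set, then so does an equivalent typed assertion of size $s+O(r^2\binom n{\le r})$. The added gates are elementary.*
2. *Suppose that $\Gamma\vdash c$, that $g=0$ is a postcondition of $c$, and that $g$ has an arithmetic circuit of size $s$. Then $c$ has a typed postcondition that implies $g=0$ and consists of $O(N(s+n)+r^2\binom n{\le r})$ elementary gates.*

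*Proof.* (1) Replace each $x_j$ by the node $y_j$ of Lemma 2, and label all the original gates with $0$. The result is typed. It evaluates the original assertion at a scaled state, which does not change its truth value.

(2) We use Kronecker's dimension argument to define $\operatorname{core}(g)$ by $N+1$ equations $g(\lambda_j\sigma)=0$. Start with $Z_0=\mathbb R^N$. Given a real algebraic set $Z_j\supseteq\operatorname{core}(g)$, call an irreducible component *bad* if it is not contained in $\operatorname{core}(g)$. In each bad component $Y$, choose a point $\sigma_Y\notin\operatorname{core}(g)$.

The finitely many Laurent polynomials $\lambda\mapsto g(\lambda\sigma_Y)$ are nonzero. Choose a scaling $\lambda_j$ at which none of them vanishes, and put

$$Z_{j+1}=Z_j\cap\{\sigma\mid g(\lambda_j\sigma)=0\}.$$

Every bad component of $Z_{j+1}$ is properly contained in a bad component of $Z_j$, and so has smaller dimension. Hence $Z_{N+1}=\operatorname{core}(g)$.

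Thus $\sum_{j=0}^Ng(\lambda_j\sigma)^2=0$ defines the scale-invariant set $\operatorname{core}(g)$ with $O(N(s+n))$ gates. Apply part (1) and Lemma 1. ∎

## 5 Lower bounds from list-decodable codes

### 5.1 A program that establishes a binomial equation

Let $n>r$, and let $V=[\,I\mid M\,]$ be an $r\times n$ matrix of nonnegative integers, where $I$ is the identity matrix. Fix $\ell\ge1$. Besides $x_1,\dots,x_n$, we use dimensionless variables $a_{ij},b_{ij}$ for $1\le i\le n$ and $0\le j<\ell$. We abbreviate

$$a_i=\sum_j2^ja_{ij},\qquad b_i=\sum_j2^jb_{ij},$$

and write $a,b$ for the vectors $(a_i),(b_i)$. The program $c_{V,\ell}$ consists of the following commands.

1. For $i=r+1,\dots,n$: $\ x_i:=x_1^{V_{1i}}\cdots x_r^{V_{ri}}$.
2. For all $i,j$: $\ \mathbf{assume}\ a_{ij}^2-a_{ij}=0;\ \mathbf{assume}\ b_{ij}^2-b_{ij}=0$.
3. For $h=1,\dots,r$: $\ \mathbf{assume}\ \sum_iV_{hi}(a_i-b_i)=0$.
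4. For $i=1,\dots,n$: $\ \mathbf{if}\ a_i+b_i=0\ \mathbf{then}\ x_i:=0\ \mathbf{else}\ \mathbf{skip}$.

This program is well typed when $\Gamma(x_i)=v_i$. Put

$$g=\prod_{i,j}\bigl(1-a_{ij}+a_{ij}x_i^{2^j}\bigr)-\prod_{i,j}\bigl(1-b_{ij}+b_{ij}x_i^{2^j}\bigr).\tag{2}$$

By repeated squaring, $g$ has an arithmetic circuit of size $O(n\ell)$. Each factor in (2) adds a dimensioned quantity to a dimensionless one.

**Lemma 3.** *The equation $g=0$ is a postcondition of $c_{V,\ell}$.*

*Proof.* After step 2, all $a_{ij},b_{ij}$ are $0$ or $1$, so $g=x^a-x^b$. By step 1, this equals $z^{Va}-z^{Vb}$ with $z=(x_1,\dots,x_r)$. It vanishes by step 3. Step 4 changes only variables $x_i$ with $a_i=b_i=0$. ∎

Let $\Phi$ be the conjunction of $g=0$ and the equations in steps 2 and 3. Written as a sum of squares, $\Phi$ has an arithmetic circuit of size $O(n\ell+nr)$. It is a postcondition of $c_{V,\ell}$. It is also scale-invariant, because under those equations a scaling $\lambda$ multiplies $g$ by $\lambda^{Va}$.

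### 5.2 Counting signatures

**Definition 3.** The matrix $V$ is *$(k,L)$-decodable* if, for every $\alpha\in\mathbb R^r$, at most $L$ vectors $m\in\mathbb R^n$ satisfy $Vm=\alpha$ and $|\operatorname{supp}m|<k$.

In coding terms, $V$ is a parity-check matrix and $\alpha$ is a syndrome. The code is list-decodable from $k-1$ errors with list size $L$. In our terms, each g-degree belongs to at most $L$ power products, with real exponents, in fewer than $k$ of the $x_i$. Taking $\alpha=0$ shows that every set of fewer than $k$ columns is independent.

**Lemma 4.** *Let $V$ be as in Section 5.1 and $(k,L)$-decodable, and let $2\le k\le t\le n$. Suppose that every $t$-element set $S\subseteq\{1,\dots,n\}$ contains the support of a nonzero $e\in\mathbb Z^n$ with $Ve=0$ and all $|e_i|<2^\ell$. Then every typed postcondition of $c_{V,\ell}$ that implies $g=0$ has gates of at least*

$$\frac{\binom nk}{L^2\binom tk}$$

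*distinct signatures.*

*Proof.* Fix such an assertion. Say that a signature $(\alpha,\beta)$ *covers* a set $S$ if there are vectors $m',m''$ such that

- $Vm'=\alpha$ and $Vm''=\beta$;
- each of $m',m''$ has fewer than $k$ nonzero entries;
- $\operatorname{supp}m'\cup\operatorname{supp}m''$ is a subset of $S$ with at least $k$ elements.

We show that every $t$-element set $S$ is covered by the signature of some gate, and then count.

*Step 1: A family of states.* Take $e$ for $S$ as in the hypothesis, and put $E=\operatorname{supp}e$. Fix the bits $a_{ij},b_{ij}$ so that $a_i=\max(e_i,0)$ and $b_i=\max(-e_i,0)$. Set $x_i=0$ for $i\notin E$. Each node is now a function of the remaining values $x\in\mathbb R_{>0}^E$.

The state with $x=\mathbf 1$ belongs to $\operatorname{Post}(c_{V,\ell})$, since it is reached by starting with these bits and all $x_i=1$. So the last node vanishes at $\mathbf 1$. Since $e\ne0$, there is an $x$ with $x^e\ne1$. There $g\ne0$, so the last node does not vanish.

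*Step 2: Tame nodes.* Call a node of g-degree $\gamma$ *tame* if, as a function on $\mathbb R_{>0}^E$, it is either identically zero or of the form $\kappa x^m$, where

$$\kappa\ne0,\qquad Vm=\gamma,\qquad\operatorname{supp}m\subseteq E,\qquad|\operatorname{supp}m|<k.$$

All variables are tame, because $k\ge2$. A tame node vanishes everywhere or nowhere, so the last node is not tame. Hence the first node that is not tame is a gate $y=f(y',y'')$ with tame operands.

Let this gate have signature $(\alpha,\beta)$ and g-degree $\gamma$. Write $y'=\kappa'x^{m'}$ and $y''=\kappa''x^{m''}$. For an operand that is identically zero, take its coefficient and exponent vector to be zero. Put $U=\operatorname{supp}m'\cup\operatorname{supp}m''$.

*Step 3: The set $U$ has at least $k$ elements.* Suppose that $|U|<k$. Then $U$ is independent. So for each $x\in\mathbb R_{>0}^E$ there is a scaling $\lambda$ with $\lambda^{v_i}=x_i$ for all $i\in U$. For every such $\lambda$, the operands have the values $\lambda^\alpha\kappa'$ and $\lambda^\beta\kappa''$. By (1),

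$$y(x)=\lambda^\gamma\kappa,\qquad\text{where }\kappa=f(\kappa',\kappa'').\tag{3}$$

If $\kappa=0$, then $y$ is identically zero and hence tame. If $\kappa\neq0$, apply (3) at $x=\mathbf 1$, where $\lambda=\mathbf 1$ is one admissible choice. It shows that $\lambda^\gamma=1$ whenever $\lambda^{v_i}=1$ for all $i\in U$. Taking logarithms gives $\gamma\in\operatorname{span}U$. So $\gamma=Vm$ with $\operatorname{supp}m\subseteq U$, and (3) becomes $y(x)=\kappa x^m$. Again $y$ is tame, a contradiction.

Thus $|U|\ge k$. Neither $m'$ nor $m''$ can then be zero, so neither operand is identically zero. Therefore $Vm'=\alpha$ and $Vm''=\beta$, and $(\alpha,\beta)$ covers $S$.

*Step 4: Counting.* By decodability, a signature admits at most $L^2$ pairs $(m',m'')$. A set with at least $k$ elements lies in at most $\binom{n-k}{t-k}$ sets of size $t$. So the number of signatures is at least

$$\frac{\binom nt}{L^2\binom{n-k}{t-k}}=\frac{\binom nk}{L^2\binom tk}.\qquad∎$$

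### 5.3 Choosing the g-degrees

We need a form of the list-decoding bound for generic codes, which is due to Brakensiek, Gopi and Makam [6]. The appendix gives a short, self-contained proof of this form.

**Lemma 5.** *For $n>r\ge2$, there is an $(r,r-1)$-decodable $r\times n$ matrix $V=[\,I\mid M\,]$ with entries in $\{0,1,\dots,n^{r^2}\}$.*

**Theorem 2 (Lower bound).** *In each of the following cases, there is a well-typed program with $n$ dimensioned variables, $r$ base degrees and length polynomial in $n$, together with an algebraic postcondition $g=0$ as described.*

1. *Let $n>r\ge2$. Then $g$ has an arithmetic circuit of size $O(nr^3\log n)$, and every typed postcondition implying $g=0$ has size at least $\binom nr/r^3$.*
2. *Let $n$ be a positive multiple of $100$, and let $r=n/4$. Then all variables have g-degrees in $\{0,1\}^r$, and $g$ has degree $O(n^2)$ and an arithmetic circuit of size $O(n\log n)$. Every typed postcondition implying $g=0$ has size at least $2^{n/50}$.*

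*Proof.* We use $c_{V,\ell}$ and the polynomial (2).

(1) Take $V$ from Lemma 5. By Cramer's rule, any $r+1$ columns satisfy a nontrivial integer relation whose coefficients are, up to sign, minors of $V$ or zero. They are at most $r!\,n^{r^3}$ in absolute value, so $\ell=O(r^3\log n)$ suffices. Lemma 4 with $k=r$, $L=r-1$ and $t=r+1$ gives the bound

$$\frac{\binom nr}{(r-1)^2(r+1)}\ge\frac1{r^3}\binom nr.$$

(2) We use Varshamov's greedy construction. Start with the $r$ unit vectors. While there are fewer than $n$ columns, append a vector in $\{0,1\}^r$ that is not a sum modulo $2$ of at most $n/25$ existing columns. Such a vector exists because

$$\binom n{\le n/25}\le2^{H(1/25)n}<2^{n/4},$$

where $H$ is the binary entropy function and $H(1/25)<0.243$.

Any $n/25$ columns of the resulting matrix are independent modulo $2$, and hence over $\mathbb R$. Two vectors with fewer than $n/50$ nonzero entries differ in fewer than $n/25$ positions. So $V$ is $(n/50,1)$-decodable.

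Let $|S|=2r$. There are $(n+1)^{2r}$ vectors in $\{0,\dots,n\}^n$ supported in $S$. They have at most $(2rn+1)^r<(n+1)^{2r}$ images under $V$. Two of them therefore have the same image, and their difference is a relation with coefficients at most $n$ in absolute value. Thus $\ell=\lceil\log_2(n+1)\rceil$ suffices, and $\deg g=O(n^2)$. Lemma 4 with $k=n/50$, $L=1$ and $t=n/2$ gives the bound $\binom nk/\binom{n/2}k\ge2^k$. ∎

In case (1), the scale-invariant assertion $\Phi$ has size $O(nr^3\log n)$, and the lower bound applies to every typed assertion equivalent to it. So the worst-case overhead in Theorem 1(1) is $\Theta(n^r)$ for each fixed $r\ge2$. Taking $r=\lfloor n/2\rfloor$ shows that, for unrestricted $r$, it is $2^n$ up to polynomial factors.

One might hope to avoid postconditions such as $g=0$ when the property to be verified is itself well typed. This fails once programs can read input. Let $z:=*$ assign an arbitrary real number to $z$, and regard this command as well typed for any g-degree of $z$.

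**Corollary 1.** *In the language with $z:=*$, each program $c$ of Theorem 2 has a well-typed continuation $c'$ of polynomial length, with a dimensionless variable $\mathit{out}$, such that the following holds. Call an assertion an interpolant if it holds after $c$ and guarantees $\mathit{out}=0$ after $c'$. Then the polynomial-size assertion $\Phi$ is an interpolant, but every typed interpolant obeys the corresponding lower bound of Theorem 2.*

*Proof.* Introduce $z_1,\dots,z_r$ with $\Gamma(z_h)=-v_h$. The program $c'$ reads these variables and computes the dimensionless values $y_i=z^{v_i}x_i$. Using dimensionless temporaries, it then evaluates $g$ with $y_i$ in place of $x_i$ and stores the result in $\mathit{out}$. From a state satisfying $\Phi$, the result is $z^{Va}g=0$.

Any interpolant implies $g=0$, since the input may be $z=\mathbf 1$. The program $c$ does not touch the new variables, so we may fix them to $0$ in the proof of Lemma 4. They are then tame, and the proof applies unchanged. ∎

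**Limitation.** The lower bounds concern quantifier-free assertions with a fixed g-degree at each node. With a quantifier over the variables $z$ above, $\operatorname{core}(g)$ has a short consistent definition. The bounds also rely on states in which some variables vanish. If the variables of a fixed maximal independent set are known to be nonzero, then they can serve as units, and $O(nr)$ gates suffice in Lemma 2.

## 6 Template-based algorithms

### 6.1 Which g-degrees are needed

The algorithm of [1] takes a g-degree $\tau$ as input and returns one GH equation. We now bound the number of g-degrees needed to express all algebraic postconditions. We place no bound on the ordinary degrees of the equations.

**Theorem 3.**

1. *From $\Gamma$ one can compute a set $T\subseteq\mathbb Z^r$ with $|T|\le3\binom n{\le r-1}$ and the following property. For every $c$ with $\Gamma\vdash c$, the conjunction of all algebraic postconditions of $c$ is equivalent over $\mathbb R$ to $\bigwedge_{\tau\in T}f_\tau=0$. Here each $f_\tau$ is GH, and its g-degree is a positive integer multiple of $\tau$.*
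2. *Let $n>r\ge2$, and take the g-degrees of $x_1,\dots,x_n$ from Lemma 5. Any set of GH postconditions of $c_{r-1}$ (Figure 1) that implies $E_{r-1}=0$ contains at least $\binom n{r-1}/(r-1)$ equations.*

*Proof.* (1) We first construct $T$ so that, for every independent set $B$, some $\tau\in T$ is a combination of the $v_i$, $i\in B$, with all coefficients positive. For $B=\emptyset$, this means $\tau=0$.

For each independent $B$ with $|B|<r$, include $\tau_B=\sum_{i\in B}v_i$. If $|B|=r-1$, also include $K\tau_B+\nu_B$ and $K\tau_B-\nu_B$, where $\nu_B$ is an integer vector outside $\operatorname{span}B$. Take the integer $K$ larger than the absolute values of all coordinates of $\nu_B$ in all bases $B\cup\{j\}$. In each such basis, one of these two vectors then has only positive coordinates. This gives the required set $T$.

Let $\mathcal I$ be the ideal of polynomials vanishing on $\operatorname{Post}(c)$. By Lemma 1, it is generated by GH polynomials. Let $\mathcal I_\tau$ be the set of its GH members whose g-degree is a positive integer multiple of $\tau$.

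Suppose that $\sigma$ is not a zero of $\mathcal I$. Then $f(\sigma)\ne0$ for some GH polynomial $f\in\mathcal I$, of g-degree $\alpha$, say. Let $B$ be a maximal independent subset of $\{i\mid\sigma(x_i)\ne0\}$. Some monomial of $f$ is nonzero at $\sigma$, so $\alpha\in\operatorname{span}B$.

Take $\tau\in T$ with positive coordinates in $B$. For a large integer $P$, the vector $P\tau-\alpha$ has nonnegative rational coordinates in $B$. Clearing denominators gives $D(P\tau-\alpha)=Vm$, with $D$ a positive integer and $m$ a nonnegative integer vector supported in $B$. Then $f^Dx^m$ belongs to $\mathcal I_\tau$ and is nonzero at $\sigma$. So $\bigcup_{\tau\in T}\mathcal I_\tau$ has the same zeros as $\mathcal I$.

By Hilbert's basis theorem, each $\mathcal I_\tau$ has the same zeros as finitely many of its members $f_i$. Let their g-degrees be $k_i\tau$, and put $k=\prod_ik_i$. Then $f_\tau=\sum_if_i^{2k/k_i}$ is GH of g-degree $2k\tau$ and has the same real zeros as $\mathcal I_\tau$.

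(2) The final states of $c_{r-1}$ are those in which $\mathit{cnt}=0$ and at most $r-2$ of the $x_i$ are nonzero. So if $f=0$ is a postcondition, then every monomial of $f$ not containing $\mathit{cnt}$ involves at least $r-1$ of the $x_i$.

Let $|S|=r-1$. Consider the state with $x_i=1$ for $i\in S$ and all other variables $0$. There $E_{r-1}=1$, so some $f$ in the given set is nonzero there. This $f$ has a monomial $x^m$ with support exactly $S$, and its g-degree is $Vm$. By decodability, one $f$ serves at most $r-1$ sets $S$. ∎

### 6.2 Incompleteness of the restriction to GH templates

We recall the two algorithms as specified in Section 6 of the arXiv version of [1].

The algorithm $\mathrm{InvInf}(c,d)$ starts from $G=\{g\}$, where $g$ is the general template of degree $d$. It propagates $G$ backwards through $c$ as follows.

- An assignment substitutes into $G$.
- A conditional on $p=0$ yields $\{f-q_fp\mid f\in G_1\}\cup pG_2$. Here $G_1$ and $G_2$ come from the then-branch and the else-branch, and $q_f$ is a fresh template of degree $\deg f-\deg p$.
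- A loop yields $G$. It adds the constraint that $G$ and the set obtained from the loop body generate the same ideal.

The polynomials that reach the start of the program must be zero. The algorithm returns the instance of $g$ given by a solution of these constraints. The variant $\mathrm{InvInf}^{\mathtt H}(c,d,\Gamma,\tau)$ restricts $g$ to g-degree $\tau$ and uses GH templates for the $q_f$.

Every possible output of $\mathrm{InvInf}^{\mathtt H}$ is a possible output of $\mathrm{InvInf}$ [1]. Completeness is left open there. We show that it fails even if the degree may be increased.

**Theorem 4 (Incompleteness).** *There are $c$ and $\Gamma$ with $\Gamma\vdash c$ such that $\mathrm{InvInf}(c,1)$ can return a nonzero polynomial, while $\mathrm{InvInf}^{\mathtt H}(c,d,\Gamma,\tau)$ can return only $0$, for all $d$ and $\tau$.*

*Proof.* Give $x,y,u,w$ the g-degrees $(1,0)$, $(0,1)$, $(1,-1)$ and $(-1,1)$, respectively. The following program is well typed.

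```
x := 0; y := 0;
while u*w - 1 ≠ 0 do
    if u = 0 then skip
    else if x = 0 then x := u*y
    else if y = 0 then y := w*x
    else (u := 2*u; w := 3*w)
```

For a polynomial $f$, write $f'=f(x,y,2u,3w)$. The constraints say that $g(0,0,u,w)=0$ and that the ideal $\langle g\rangle$ is generated by

$$g-q_1u,\qquad u\,(g[x:=uy]-q_2x),\qquad ux\,(g[y:=wx]-q_3y),\qquad uxy\,g'.\tag{4}$$

For $d=1$, the templates $q_1,q_2,q_3$ have degrees $0,1,1$. Take $g=x+y$, $q_1=0$, $q_2=-1-u$ and $q_3=-1-w$. The polynomials (4) become $g$, $u(1+u)g$, $ux(1+w)g$ and $uxy\,g$. So $\mathrm{InvInf}(c,1)$ can return $x+y$.

Now suppose that a nonzero GH polynomial $g$ satisfies the constraints. Write $g$ as a power product times a polynomial $h$ that is divisible by no variable. Since $g$ divides $uxy\,g'$, the polynomial $h$ divides $h'$. They have the same degree, so $h'$ is a constant multiple of $h$.

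The numbers $2^a3^b$ are distinct for distinct pairs $(a,b)$. Hence all monomials of $g$ have the same exponents of $u$ and $w$. As $g$ is GH and $\Gamma(x),\Gamma(y)$ are independent, $g$ is a single monomial $\kappa u^aw^bx^iy^j$.

If $i>0$, then $x$ divides the second polynomial in (4), and hence divides $u\cdot g[x:=uy]$. This is impossible, because that is a nonzero monomial without $x$. So $i=0$. The third polynomial gives $j=0$ in the same way. Then $g(0,0,u,w)=g\ne0$, a contradiction. ∎

Both $x=0$ and $y=0$ are GH postconditions of this program. The loop body preserves their conjunction, but neither equation alone. The inhomogeneous equation $x+y=0$ carries enough of both to be preserved by itself.

## 7 Related work

Kojima et al. [1] measure the size of a single GH template and demonstrate savings experimentally. Our bounds concern the total size of an assertion in the worst case, so they are compatible with those experiments. We know of no earlier bounds on the cost of dimension types for assertions.

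The normalization in Lemma 2 goes back to Buckingham [5], and Hubert and Labahn [7] give algorithms for it. For a *fixed* set of nonzero coordinates, Bürgisser et al. [8, Theorem 1.3] construct polynomial-size circuits with division that generate the invariant Laurent polynomials of a torus action. Theorem 2 shows that one typed circuit serving all sets of nonzero coordinates may need exponential size. Garg et al. [9] prove, under complexity assumptions, that generators of polynomial invariants of torus actions need not have succinct encodings. Our bounds are unconditional, but apply to typed circuits.

For the ordinary grading, Strassen's construction [10] makes a circuit for a homogeneous polynomial of degree $d$ homogeneous at the cost of a factor $O(d^2)$. Fournier, Limaye, Srinivasan and Tavenas [11] prove superpolynomial lower bounds for *weighted homogeneous formulas*. This is the closest lower bound that we know. It concerns formulas over $+$ and $\times$ that compute a given polynomial. Theorem 2 concerns circuits with arbitrary consistent gates that only have to separate two sets of states. In exchange, a superpolynomial gap requires an unbounded number of base degrees, as Theorem 1 shows.

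Exponential lower bounds under other symmetry requirements are due to Landsberg and Ressayre [12] and to Dawar and Wilsenach [13]. Locating a gate of intermediate support and counting what it can serve is a familiar method for monotone circuits [14]. Reasoning about monomials in few variables also appears in Grigoriev's degree bounds for binomial systems [15]. The new point in Lemma 4 is that condition (1) alone forces such nodes to be monomials, whatever the gates compute.

Katsabekis, Morales and Thoma [16] bound from below the number of multihomogeneous equations that define a lattice ideal up to radical. Their examples need a number of equations quadratic in the number of variables. The argument in Theorem 3(2), which forces g-degrees into the interiors of certain cones, follows theirs. Theorem 3 combines it with list decoding and adds an upper bound over the reals.

The optimal list-decodability of generic Reed–Solomon codes was conjectured by Shangguan and Tamo [17] and proved in [6]. We do not claim the coding bound behind Lemma 5 as new.

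## 8 Conclusion

For quantifier-free assertions over the reals with fixed g-degrees, we determined the worst-case cost of dimensional consistency. For scale-invariant assertions it is $\Theta(n^r)$ additional gates when $r\ge2$ is fixed, and $2^n$ up to polynomial factors when $r$ is unrestricted. No choice of dimensionally consistent binary operations removes this cost. We also showed that a single GH template can miss invariants that a single unrestricted template finds.

Our hard instances have g-degrees that form good codes. The g-degrees of physical programs are usually few and have small exponents. It would be useful to identify the g-degree assignments for which the overhead is nearly linear, and to know how much of the gap dimension polymorphism removes.

## A Proof of Lemma 5

We prove the bound for a matrix of indeterminates and then specialize it.

**Lemma 6.** *Let $n>r\ge2$. Let $X$ be an $r\times n$ matrix of independent indeterminates, and let $F=\mathbb Q(X)$. Suppose that $m_1,\dots,m_r\in F^n$ each have fewer than $r$ nonzero entries and that $Xm_1=\dots=Xm_r$. Then two of the $m_i$ are equal.*

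*Proof.* Let $\alpha$ be the common image. Any $r$ columns of $X$ are independent, so if $\alpha=0$ then all $m_i$ are zero. Assume that $\alpha\ne0$.

For each $i$, choose a nonzero row vector $y_i\in F^r$ that annihilates the columns of $X$ in $\operatorname{supp}m_i$. Then $y_i\alpha=0$, so these $r$ vectors lie in a space of dimension $r-1$. Choose a minimal dependent subfamily $(y_i)_{i\in J}$. We have $|J|\ge2$. Its relation $\sum_{i\in J}\kappa_iy_i=0$ is unique up to a scalar, and all $\kappa_i$ are nonzero.

Apply the derivation $\partial=\partial/\partial X_{hj}$ to $Xm_i=\alpha$:

$$(\partial X)m_i+X\,\partial m_i=\partial\alpha.$$

Since $\operatorname{supp}\partial m_i\subseteq\operatorname{supp}m_i$, multiplying on the left by $y_i$ removes the second term. Writing $y_i(h)$ and $m_i(j)$ for coordinates, we obtain

$$y_i(h)\,m_i(j)=y_i\,\partial\alpha.$$

Multiply by $\kappa_i$ and sum over $i\in J$. The right side vanishes. Since $h$ is arbitrary,

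$$\sum_{i\in J}\kappa_i\,m_i(j)\,y_i=0\qquad\text{for every }j.$$

By uniqueness of the relation, $m_i(j)$ does not depend on $i\in J$. So all $m_i$ with $i\in J$ are equal. ∎

*Proof of Lemma 5.* Write $X=G\,[\,I\mid M\,]$, where $G$ consists of the first $r$ columns of $X$. The $rn$ entries of $G$ and $M$ generate $F$, so they are algebraically independent. Since $G$ is invertible, Lemma 6 also holds for $V=[\,I\mid M\,]$.

Fix sets $S_1,\dots,S_r\subseteq\{1,\dots,n\}$ of size $r-1$. Consider the linear system

$$Vm_1=\dots=Vm_r,\qquad\operatorname{supp}m_i\subseteq S_i,$$

which has $r(r-1)$ unknowns. By Lemma 6, its solution space over $F$ is covered by the finitely many subspaces $m_i=m_{i'}$ with $i\ne i'$. Since $F$ is infinite, it lies in one of them. Appending the equations $m_i=m_{i'}$ for this pair therefore leaves the rank $\rho$ of the system unchanged.

Choose a nonzero $\rho\times\rho$ minor $\Delta$ of the original system. It is an integer polynomial of degree at most $r(r-1)$ in the entries of $M$. Substitute real numbers for these entries so that $\Delta\ne0$. The original system then has rank at least $\rho$, and the enlarged system has rank at most $\rho$. So every real solution satisfies $m_i=m_{i'}$.

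There are at most $n^{r(r-1)}$ tuples $(S_1,\dots,S_r)$. The product of their minors $\Delta$ is a nonzero polynomial of degree at most

$$r(r-1)\,n^{r(r-1)}\le n^{r^2}.$$

It is therefore nonzero for some choice of the entries of $M$ in $\{0,\dots,n^{r^2}\}$. For this choice, no $r$ distinct real vectors with fewer than $r$ nonzero entries have the same image under $V$. Thus $V$ is $(r,r-1)$-decodable. ∎
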